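\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\init}{\textup{init}}
\newcommand{\TV}{\textup{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Detection of Infinite Families of\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown controlled process belongs to a given, possibly uncountable, family of models, and each model carries a label. We ask when a single policy allows the label to be recovered asymptotically from one trajectory, whichever model is true. We assume neither ergodicity nor resets, so actions may be irreversible. For fixed finite state, action and observation sets, with states that may be hidden, we give a necessary and sufficient topological condition that holds for arbitrary families. Whenever detection is possible, an explicit finite-memory policy achieves it. For semialgebraic families the condition is decidable. It is PSPACE-complete with observed states and 2-EXPTIME-complete with hidden states. We then consider standard Borel state spaces, Polish action spaces, and transition kernels that are continuous in total variation in the parameter and the action. For $\sigma$-compact labeled families, we prove that if each prior admits some policy with vanishing Bayes risk, then one randomized policy recovers the label almost surely in every model.
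\end{abstract}

\section{Introduction}
\paragraph*{Problem description and motivation}
Duan, Savas, Yan, Xu and Topcu \cite{DSYXU} asked whether the true model in a finite list of Markov decision processes (MDPs) can be identified from one trajectory with vanishing error probability. They called this \emph{asymptotically perfect detection} (APD). The difficulty is that an experiment cannot be undone. An action that separates two candidates may lead to a region where two others can never be separated.

A finite list usually stands in for something larger. Transition probabilities range over a continuum, states may be hidden or continuous, and one may want only a property of the model. The underlying question is which properties of an unknown controlled system can be learned in one run.

The pairwise reasoning of \cite{DSYXU} does not answer this question. In an uncountable family, one policy may distinguish every pair of models although no estimator is consistent for all of them. Bayesian arguments do not answer it directly either. They leave a null set of exceptional models, and the policy they produce depends on the prior.

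\paragraph*{Literature review} Three lines of work are closest.

{\bf Finitely many models}: For two MDPs, \cite{DSYXU} characterizes APD through end components. For more models it proposes an exponential-time recursion and leaves the complexity open. Control of finite lists of MDPs is studied in \cite{RS,VJJ,SVJ,CDRS,BR}, where almost-sure and limit-sure objectives are shown to be PSPACE-complete \cite{VJJ,SVJ,CDRS}. Distinguishability of two hidden Markov chains is decidable in polynomial time \cite{CK,KS}, and a controlled diagnosis version is EXPTIME-complete \cite{Lef}. From this literature and \cite{Reif} we take knowledge states, the deletion of losing states, and uniform randomization over safe actions.

{\bf Topological criteria}: Cover \cite{Cover} asked whether one can learn that a mean is rational. Dembo and Peres \cite{DP} showed that two families of laws can be told apart from independent samples if they lie in disjoint $F_\sigma$ sets, and proved a converse under a density assumption. Later work treats stationary ergodic processes \cite{Nobel,Ryabko} and finite-precision measurements \cite{BSGM}. These results concern passive observation. Our finite-state criterion reduces to the Dembo--Peres condition for independent samples from a finite alphabet.

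{\bf Priors and minimax arguments}: Doob \cite{Doob} proved that Bayes estimates are consistent outside a set of prior measure zero. For a fixed experiment, Kraft and Le Cam characterized testability by separation of convex hulls \cite{Kraft}; see also \cite{LS,LRR}. We use this separation argument as one step. In classical sequential design \cite{Chernoff,Albert}, experiments can be repeated, so designs suited to different priors can be run in turn. Irreversible actions rule this out.

\paragraph*{Contributions}
\begin{enumerate}
\item We characterize APD for arbitrary families of models on fixed finite state, action and observation sets (Theorem~\ref{thm:main}). States may be hidden, and the family need not be closed or even measurable.
\item In that setting, a $\sigma$-compact family that fails APD has a subfamily of bounded finite size that fails it (Theorem~\ref{thm:helly}). For semialgebraic families, APD is PSPACE-complete with observed states and 2-EXPTIME-complete with hidden states (Theorem~\ref{thm:complexity}). The case of finite lists settles the complexity question of \cite{DSYXU}.
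\item On general state spaces, under $\sigma$-compactness and continuity in total variation, APD is possible if and only if it is possible in the Bayesian sense for each prior separately (Theorem~\ref{thm:general}). The analogous statement for arbitrarily small error is false.
\end{enumerate}

\paragraph*{Organization} Section~\ref{sec:prelim} defines the problem. Sections~\ref{sec:finite} and~\ref{sec:general} treat finite and general state spaces. Section~\ref{sec:examples} shows the limits of the results by examples. The theorems are proved in the appendices.

\paragraph*{Notation} Labels lie in $Y=[0,1]^k$, where $1\le k\le\infty$, and $\|y\|=\sum_j2^{-j}|y_j|$. Thus $Y$ is compact and convex, with diameter at most one. The all-ones vector is $\one$, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. A set is $F_\sigma$ if it is a countable union of closed sets, and $\sigma$-compact if it is a countable union of compact sets. Semialgebraic sets are $\sigma$-compact.

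\section{Preliminaries}\label{sec:prelim}
\subsection{Models and labeled families}
\begin{defi}[Finite-state model]
Fix finite sets $\cS$, $\cA$, $\cO$ of states, actions and observations, and an initial state $s_\init$. A model $M$ is a kernel $\delta(o,s'\,|\,s,a)$, the probability of emitting $o$ and moving to $s'$ when $a$ is taken at $s$. Its support $\sigma(M)$ is the set of tuples $(s,a,o,s')$ of positive probability. The model is fully observed if $\cO=\cS$ and $o=s'$ on its support.
\end{defi}

A \emph{labeled family} $\Gamma$ is a nonempty set of pairs $(M,y)$ with $y\in Y$. Finite-state models carry the Euclidean topology. Two labels describe a test between composite hypotheses. A label that encodes the model describes identification.

\subsection{Asymptotically perfect detection}
A history is a word $h=c_1\cdots c_t$ with letters $c_j=(a_j,o_j)$. A \emph{detector} consists of a policy $\pi$ and estimates $\phi_t\in Y$. Both may use the history so far and a private random seed. The risk of the detector is
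\[
R_t(M,y)=\mathbb{E}^\pi_M\|\phi_t-y\|.
\]
\begin{defi}[APD]
A labeled family $\Gamma$ admits APD if some detector has $R_t(M,y)\to0$ for every $(M,y)\in\Gamma$.
\end{defi}
For a finite list of fully observed models with distinct labels, this is the notion of \cite{DSYXU}.

For finite-state models the seed can be removed. Its conditional law given the history does not depend on the model or on the hidden states. Averaging over this law gives a policy $\pi(a\,|\,h)$ with the same history distribution and, by convexity, an estimator $\phi(h)$ of no larger risk.

Let $\pi(h)$ be the product of the action probabilities along $h$. For $c=(a,o)$ put $\Delta_c(s,s')=\delta(o,s'\,|\,s,a)$, and put $\Delta_h=\Delta_{c_1}\cdots\Delta_{c_t}$. From an initial distribution $b$, the history $h$ has probability $\pi(h)\,b^\top\Delta_h\one$.

\subsection{Problem of interest}
We seek necessary and sufficient conditions for $\Gamma$ to admit APD, a policy that works when they hold, and the complexity of checking them.

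\section{Detection of Finite-State Families}\label{sec:finite}
\subsection{Knowledge states and safe actions}
However large $\Gamma$ is, the set $\Sigma$ of supports of its models is finite.

\begin{defi}[Knowledge states]
Let $\cK$ be the set of nonempty subsets of $\Sigma\times\cS$, and let $K_\init=\Sigma\times\{s_\init\}$. Put
\[
K\cdot(a,o)=\{(\sigma,s'):\exists s,\ (\sigma,s)\in K,\ (s,a,o,s')\in\sigma\},
\]
and extend this operation to words. A state $K\in\cK$ is winning if one detector has vanishing risk for every $(M,y)\in\Gamma$ and every starting state $s$ with $(\sigma(M),s)\in K$.
\end{defi}

Thus $\Gamma$ admits APD exactly when $K_\init$ is winning. The number of knowledge states is at most
\[
\kappa=2^{|\cS|\,2^{|\cS|^2|\cA||\cO|}}.
\]

\begin{lema}[Persistence of winning]\label{lem:shift}
If $(\pi,\phi)$ wins from $K$, $\pi(h)>0$ and $K\cdot h\ne\emptyset$, then $K\cdot h$ is winning.
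\end{lema}
\begin{proof}
Consider the detector that continues $(\pi,\phi)$ after $h$. Let $(M,y)\in\Gamma$ and $(\sigma(M),s')\in K\cdot h$. From some $s$ with $(\sigma(M),s)\in K$, the event that $h$ is observed and ends in $s'$ has probability $p>0$. The risk of the continuation from $s'$ at time $t$ is at most $1/p$ times the original risk from $s$ at time $t+|h|$. It therefore vanishes.
\end{proof}

Let $W\subset\cK$. An action $a$ is \emph{$W$-safe} at $K$ if $K\cdot(a,o)\in W\cup\{\emptyset\}$ for all $o$. Let $\cA_W(K)$ be the set of such actions. We call $W$ \emph{viable} if $\cA_W(K)\neq\emptyset$ for all $K\in W$. The \emph{uniform policy} of a viable set tracks the knowledge state and picks a safe action uniformly at random.

\subsection{Signatures}
Fix a viable $W$ and $K\in W$. Let $\upsilon_K(h)$ be the product of the action probabilities of the uniform policy along $h$, started at $K$. Set it to zero if $h$ uses an unsafe action or $K\cdot h=\emptyset$. For any model $M$ and distribution $b$ on $\cS$, define
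\[
\lambda_{M,b,K}(h)=\upsilon_K(h)\,b^\top\Delta_h\one .
\]

For a model $M$ in $\Gamma$, the uniform policy induces a finite Markov chain on
\[
Z_M=\{(s,K)\in\cS\times W:(\sigma(M),s)\in K\}.
\]
Let $C$ be a recurrent class of this chain in which $K$ occurs. Let $b_{M,C,K}$ be the conditional law of $s$ given $K$ under the stationary distribution of $C$.

\begin{defi}[Signature]
Put $\ell=2|\cS||\cK|$, and let $X$ be the unit cube with one coordinate for each word of length at most $\ell$. The signature of $M$ at $(C,K)$ is
\[
x_{M,C,K}=\big(\lambda_{M,b_{M,C,K},K}(h)\big)_{|h|\le\ell}\in X.
\]
The set $\Lambda_W(K)\subset X\times Y$ consists of all pairs $(x_{M,C,K},y)$, where $(M,y)\in\Gamma$ and $C$ is a recurrent class of $Z_M$ in which $K$ occurs.
\end{defi}

A signature lists the long-run frequencies of the words that follow visits to $K$. The label must be recoverable from these frequencies in the following sense.

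\begin{defi}[Baire-one graph]
A set $\Lambda\subset X\times Y$ is a Baire-one graph if there are continuous maps $g_n:X\to Y$ such that $g_n(x)\to y$ for every $(x,y)\in\Lambda$.
\end{defi}

\begin{lema}[Recognizing Baire-one graphs]\label{lem:baire}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A $\sigma$-compact $\Lambda$ is a Baire-one graph if and only if no $x$ occurs in it with two different labels.
\item A set $\Lambda$ with finitely many labels is a Baire-one graph if and only if the sets $\{x:(x,y)\in\Lambda\}$ lie in pairwise disjoint $F_\sigma$ sets $F_y\subset X$.
\end{enumerate}
\end{lema}
\begin{proof}
In (i), necessity follows from uniqueness of limits. For sufficiency, write $\Lambda$ as an increasing union of compact sets $\Lambda_n$. The projection of $\Lambda_n$ to $X$ is injective, so $\Lambda_n$ is the graph of a continuous map on a compact set. Tietze's theorem extends this map, coordinatewise, to $g_n:X\to Y$.

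In (ii), sufficiency follows by applying (i) to $\bigcup_yF_y\times\{y\}$. For necessity, let $\eta>0$ be a lower bound on the distance between distinct labels, and take
\[
F_y=\bigcup_m\bigcap_{n\ge m}\{x:\|g_n(x)-y\|\le\eta/3\}.\qedhere
\]
\end{proof}

\subsection{APD for arbitrary families}
Call $W$ \emph{admissible} if it is viable and $\Lambda_W(K)$ is a Baire-one graph for every $K\in W$. Algorithm~\ref{alg} ends with an admissible set, possibly empty. For arbitrary $\Gamma$ it is a mathematical construction. Section~\ref{sec:complexity} makes it effective for semialgebraic $\Gamma$.

\begin{algorithm}[t]
\KwIn{A labeled family $\Gamma$ of finite-state models}
\KwOut{The set $W^*$ of winning knowledge states}
$W\gets\cK$\\
\While{$W$ is not admissible}{
\eIf{some $K\in W$ has no $W$-safe action}
{delete one such $K$ from $W$}
{delete one $K\in W$ for which $\Lambda_W(K)$ is not a Baire-one graph}
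}
\Return{$W^*=W$}
\caption{APD for finite-state families}\label{alg}
\end{algorithm}

\begin{thom}[Criterion for APD]\label{thm:main}
Let $\Gamma$ be any labeled family of models on fixed finite sets $\cS,\cA,\cO$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ admits APD;
\item $K_\init$ belongs to an admissible set;
\item $K_\init$ belongs to the output $W^*$ of Algorithm~\ref{alg}.
\end{enumerate}
If they hold, the uniform policy of $W^*$ achieves APD with at most $\kappa$ memory states. For every sequence $e_t=o(t)$, this policy has an estimator such that, for all $(M,y)\in\Gamma$ and $\varepsilon>0$, we have $\phi_t\to y$ almost surely and
\begin{equation}\label{eq:rate}
\mathbb{P}_M(\|\phi_t-y\|>\varepsilon)\le\exp(-e_t)
\end{equation}
for all $t$ beyond a threshold that depends on $M$ and $\varepsilon$.
\end{thom}
\begin{proof}
See Appendix~\ref{app:main}.
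\end{proof}

\begin{rek}[Memory and rate]
The memory bound applies to the policy. The estimator also keeps frequency counts. The rate \eqref{eq:rate} cannot in general be made exponential. When a fair coin is tested against all biased coins, an exponentially small error for the fair coin forces inconsistency for nearby biases, by Stein's lemma.
\end{rek}

\begin{rek}[Recurrence must be computed in each model]
Take one action and two states $s_\init$ and $z$. Let $s_\init$ be absorbing in $M_1$ and $M_2$, which differ only at $z$. Let $M_3$ move from $s_\init$ to $z$ with probability $1/2$. Algorithm~2 of \cite{DSYXU}, as stated in the December 2021 version, merges the supports, redirects this move to its good terminal state, and reports success. Yet $M_1$ and $M_2$ generate the same history. Algorithm~\ref{alg} deletes $K_\init$, because these two models have the same signature there.
\end{rek}

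\subsection{Finite witnesses and complexity}\label{sec:complexity}
For $\sigma$-compact families, finite lists contain every obstruction to APD.

\begin{thom}[Finite witnesses]\label{thm:helly}
A $\sigma$-compact labeled family on fixed finite sets $\cS,\cA,\cO$ admits APD if and only if every subfamily with at most $3\kappa$ members does.
\end{thom}
\begin{proof}
See Appendix~\ref{app:helly}.
\end{proof}

A \emph{semialgebraic instance} lists $\cS,\cA,\cO$ and $s_\init$, and defines $\Gamma$ by an existential formula over the reals. The free variables are the transition probabilities and finitely many label coordinates. Polynomials have integer coefficients in binary and exponents in unary. This covers finite lists, interval and polytopic uncertainty, and polynomial parametrizations, all with rational data.

\begin{thom}[Complexity of APD]\label{thm:complexity}
Deciding APD for semialgebraic instances is 2-EXPTIME-complete. For fully observed models it is PSPACE-complete, and it is PSPACE-hard already for explicit finite lists with distinct labels.
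\end{thom}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\section{Detection of General-State Families}\label{sec:general}
On an infinite state space, a trajectory may never return to a state, and finite witnesses need not exist (Example~\ref{ex:countable}). Priors take their place.

\begin{defi}[Continuous model class]\label{def:class}
Let $\cS$ be a standard Borel space with an initial state $s_\init$, let $\cA$ be a Polish space, and let $\Theta$ be a separable metric space. Kernels $\delta_\theta(\cdot\,|\,s,a)$ on $\cS$, indexed by $\theta\in\Theta$, form a continuous model class if they are measurable in $s$ and, for each $s$, continuous in $(\theta,a)$ in total variation.
\end{defi}

States are now observed, and a labeled family is a set $\Gamma\subset\Theta\times Y$. Actions and estimates are measurable functions of $\omega_t=(u,s_1,\dots,s_t)$, where the seed $u$ is uniform on $[0,1]$. A \emph{prior} is a Borel probability measure on $\Gamma$.

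\begin{thom}[From every prior to every model]\label{thm:general}
Let $\Gamma$ be a $\sigma$-compact labeled family in a continuous model class, and write it as an increasing union of nonempty compact sets $Q_n$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ admits APD;
\item for every prior $\mu$, some detector has $\int R_t\,d\mu\to0$;
\item one detector has $\phi_t\to y$ almost surely for every $(\theta,y)\in\Gamma$, and its risk vanishes uniformly on each $Q_n$.
\end{enumerate}
\end{thom}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The policy in (ii) may depend on $\mu$. For two labels, \cite[Lemma~1]{DSYXU} turns (ii) into a Bhattacharyya criterion: for each pair of priors, one on each hypothesis, some policy makes the Bhattacharyya coefficient of the two mixture laws vanish.

The theorem also gives a criterion for arbitrary families, if a common rate of convergence is required.

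\begin{coro}[Arbitrary families with a common rate]
Consider a continuous model class with $\Theta$ $\sigma$-compact, and any labeled family $\Gamma\subset\Theta\times Y$. There are a detector and a sequence $r_t\to0$ with $R_t(\theta,y)=O(r_t)$ for each $(\theta,y)\in\Gamma$ if and only if $\Gamma$ is contained in an $F_\sigma$ set that satisfies Theorem~\ref{thm:general}(ii).
\end{coro}
\begin{proof}
Every $F_\sigma$ subset of $\Theta\times Y$ is $\sigma$-compact. Given such a set, use (iii) and put $r_t=\sum_n2^{-n}\sup_{Q_n}R_t$. Conversely, each $R_t$ is continuous by Lemma~\ref{lem:polish} below. Hence $\bigcup_m\bigcap_{t\ge m}\{R_t\le mr_t\}$ is an $F_\sigma$ set. It contains $\Gamma$ and admits APD.
\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}[Nonlinear dynamics]
Let $s_{t+1}=f(s_t,a_t)+w_t$, with Euclidean states and actions and independent noises $w_t$ that have a fixed Lebesgue density. Let $\Theta$ be the set of all Lipschitz maps $f$, with locally uniform convergence. It is $\sigma$-compact by the Arzel\`a--Ascoli theorem. The class is continuous because translation is continuous in $L^1$. Theorem~\ref{thm:general} thus applies to every $F_\sigma$ set of such systems with a continuous label. The label may be $f$ itself, embedded in $[0,1]^\infty$.
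\end{example}

\begin{example}[$\sigma$-compactness cannot be dropped]
A coin of bias $q$ is tossed once, and then a coin of bias $p\in(0,1)$ is tossed forever. Label $0$ means that $q=1/3$ and $p$ is rational. Label $1$ means that $q=2/3$ and $p$ is irrational. The two hypotheses are a positive distance apart. The label is almost surely a function of the trajectory, so the Bayes risk vanishes for every prior, by martingale convergence. In particular, every finite subfamily admits APD.

The signatures, however, depend only on $p$, and do so continuously. The irrationals are not $F_\sigma$, so Lemma~\ref{lem:baire} and Theorem~\ref{thm:main} rule out APD.
\end{example}

\begin{example}[Countable subfamilies do not suffice]\label{ex:countable}
Let the state consist of the time and a bit. Give label $0$ to the model with independent fair bits, and label $1$ to every model with a deterministic bit sequence. This family is compact. In a countable subfamily, the label is almost surely a function of the trajectory, so Bayes estimates for a prior charging every member achieve APD. The whole family does not admit APD, since the uniform mixture of the deterministic models is the fair model.
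\end{example}

\begin{example}[Arbitrarily small error does not suffice]
The first action is an integer $m\ge1$. Model $(n,y)$, with $n\ge1$ and label $y\in\{0,1\}$, then enters an absorbing state. This state displays $y$ if $m\ge n$ and is blank otherwise. The family is countable, hence $\sigma$-compact. For every prior, a large $m$ makes the Bayes error arbitrarily small. Yet every detector has worst-case limiting error at least $1/2$, since $\mathbb{P}(m\ge n)\to0$ as $n\to\infty$. The minimax equality therefore fails in the setting of Theorem~\ref{thm:general}, and the exact vanishing in (ii) is essential.
\end{example}

\section{Conclusion}
For finite-state models, a label can be learned from one run exactly when there is a viable set of knowledge states, containing the initial one, on which the label is a Baire-one function of the long-run frequencies. This condition is decidable for semialgebraic families. For $\sigma$-compact families in continuous model classes, it is enough to learn the label under each prior separately.

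The second result is an existence theorem and does not give an algorithm. Effective versions for structured infinite-state systems remain open.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first show that a signature determines all word probabilities continuously. The linear-algebra step is classical \cite{Paz}.

\begin{lema}[Signatures determine word probabilities]\label{lem:words}
Fix a viable $W$, a state $K\in W$ and a word $h$. There is a continuous $L_h:X\to\mathbb{R}$ such that, for every model $M$ and distribution $b$,
\[
\lambda_{M,b,K}(h)=L_h\big((\lambda_{M,b,K}(h'))_{|h'|\le\ell}\big).
\]
\end{lema}
\begin{proof}
For $c=(a,o)$, define a matrix $B_c$ indexed by $\cS\times W$. Its entry from $(s,J)$ to $(s',J')$ is $\delta(o,s'\,|\,s,a)/|\cA_W(J)|$ if $a\in\cA_W(J)$ and $J'=J\cdot c$, and zero otherwise. Then $\lambda_{M,b,K}(h)=v^\top B_h\one$, where $v$ places $b$ on $\cS\times\{K\}$.

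The difference of two such functions has the form $w^\top\tilde B_h\one$, where $\tilde B_c=B_c\oplus B'_c$ has dimension at most $\ell$. The spaces $\operatorname{span}\{\tilde B_h\one:|h|\le j\}$ increase with $j$, and they are constant once two consecutive ones agree. They therefore stabilize by $j=\ell$. So two such functions that agree up to length $\ell$ agree everywhere.

The pairs $(M,b)$ form a compact set, and their truncated vectors depend continuously on them. This map is thus a quotient map onto a compact subset of $X$. The continuous function $(M,b)\mapsto\lambda_{M,b,K}(h)$ is constant on its fibers, so it factors continuously through it. Tietze's theorem extends the factor to $X$.
\end{proof}

\begin{lema}[Necessity]\label{lem:nec}
Let $K$ be winning, and let $W$ contain all winning states of the form $K\cdot h$, including $K$. Then $\cA_W(K)\ne\emptyset$. If $W$ is viable, then $\Lambda_W(K)$ is a Baire-one graph.
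\end{lema}
\begin{proof}
Let $(\pi,\phi)$ win from $K$. Suppose that $\pi(h)\pi(a\,|\,h)>0$ and $K\cdot h\ne\emptyset$. By Lemma~\ref{lem:shift}, every nonempty $K\cdot h\cdot(a,o)$ is winning and so lies in $W$. Thus $a$ is $W$-safe at $K\cdot h$. The empty word gives the first claim.

Now let $W$ be viable. Take $(x,y)\in\Lambda_W(K)$ with $x=x_{M,C,K}$, and put $b=b_{M,C,K}$. Run $\pi$ in $M$ from $b$. By the previous paragraph, every history of positive probability has $\upsilon_K(h)>0$. Hence
\begin{equation}\label{eq:mean}
\mathbb{E}\,\phi_t=\sum_{|h|=t,\ \upsilon_K(h)>0}\phi(h)\,\frac{\pi(h)}{\upsilon_K(h)}\,L_h(x).
\end{equation}
Let $g_t(x)$ be the right-hand side, with each coordinate clipped to $[0,1]$. This is a continuous map $X\to Y$ that does not depend on $M$ or $C$. The distribution $b$ is supported on states $s$ with $(\sigma(M),s)\in K$, and the risk vanishes from each of them. Therefore $g_t(x)=\mathbb{E}\,\phi_t\to y$.
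\end{proof}

\begin{lema}[Sufficiency]\label{lem:suf}
Every state of an admissible set $W$ is winning. For each $e_t=o(t)$, the uniform policy of $W$ has an estimator that converges almost surely and satisfies \eqref{eq:rate}.
\end{lema}
\begin{proof}
Run the uniform policy in a model $M$ with label $y$, from any point of $Z_M$. Let $K_j$ be the knowledge state at time $j$, which the detector knows. For $t\ge2\ell$, $K\in W$ and $|h|\le\ell$, put
\[
F_t(K,h)=\tfrac1t\,\#\{0\le j\le t-\ell:K_j=K,\ h\text{ follows time }j\}.
\]
Write $F_t(K)$ when $h$ is empty. In a recurrent class $C$, let $\rho_C(K)$ be the stationary probability of $K$. The stationary value of $F_t(K,h)$ is $\rho_C(K)\,x_{M,C,K}(h)$, read as zero if $K$ does not occur in $C$.

Let $E_t(r)$ be the event that, for some recurrent class $C$, all these frequencies are within $r$ of their stationary values in $C$. There are $c_1,c_2>0$, depending on $M$, such that
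\begin{equation}\label{eq:conc}
1-\mathbb{P}_M(E_t(r))\le c_1\exp(-c_2tr^2),\qquad 0<r\le1.
\end{equation}
To see this, note that the time to enter a recurrent class has a geometric tail. Inside a class, the successive stretches of $\ell$ steps form a finite irreducible chain. Its Poisson equation writes each centered count as a martingale with bounded increments plus a bounded term. Azuma's inequality and a union bound give \eqref{eq:conc}.

Let $\hat K$ maximize $F_t(K)$, so that $F_t(\hat K)\ge1/(2|W|)$. Put $\hat x(h)=F_t(\hat K,h)/F_t(\hat K)$, which defines a point of $X$. On $E_t(r)$ with $r<1/(2|W|)$, the state $\hat K$ occurs in the corresponding class $C$, and
\[
|\hat x-x_{M,C,\hat K}|_\infty\le 2r/F_t(\hat K)\le4|W|r.
\]

We may assume $e_t\ge\sqrt t$. Put $r_t=(e_t/t)^{1/3}$, so that $r_t\to0$ and $tr_t^2/e_t\to\infty$. Let the maps $g^K_n$ witness that $\Lambda_W(K)$ is a Baire-one graph. Each is uniformly continuous. Choose $n(t)\to\infty$ so slowly that, for all large $t$ and all $K$, the map $g^K_{n(t)}$ varies by at most $1/n(t)$ between points at distance at most $4|W|r_t$. This choice does not depend on $M$.

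Define $\phi_t=g^{\hat K}_{n(t)}(\hat x)$. For large $t$, on $E_t(r_t)$,
\[
\|\phi_t-y\|\le\frac1{n(t)}+\max_{C,K}\big\|g^K_{n(t)}(x_{M,C,K})-y\big\|.
\]
The maximum is over finitely many pairs, so this deterministic bound tends to zero. Now \eqref{eq:conc} gives \eqref{eq:rate}. The Borel--Cantelli lemma gives almost sure convergence, and hence vanishing risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:nec} and induction, Algorithm~\ref{alg} never deletes a winning state. Its output is admissible, so by Lemma~\ref{lem:suf} it contains only winning states. Hence (i) implies (iii), and (iii) implies (ii). Lemma~\ref{lem:suf} shows that (ii) implies (i) and gives the remaining claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:helly}}\label{app:helly}
\begin{lema}[Pairwise test]\label{lem:pair}
Let $\Gamma$ be $\sigma$-compact and $W$ viable. Then $\Lambda_W(K)$ fails to be a Baire-one graph if and only if two members of $\Gamma$ with different labels have a common signature at $K$.
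\end{lema}
\begin{proof}
The models with a given support form the intersection of an open set and a closed set. So the members of $\Gamma$ with that support form a $\sigma$-compact set. On this set the recurrent classes are fixed, and their stationary distributions depend continuously on the model. Thus $\Lambda_W(K)$ is a finite union of continuous images of $\sigma$-compact sets. Lemma~\ref{lem:baire}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
APD passes to subfamilies. Suppose that $\Gamma$ does not admit APD, and run Algorithm~\ref{alg} on it. Form $\Gamma_0$ by taking one member for each support in $\Sigma$, and the two members given by Lemma~\ref{lem:pair} for each deletion of the second kind. Then $|\Gamma_0|\le|\Sigma|+2|\cK|\le3\kappa$.

The family $\Gamma_0$ has the same knowledge states and updates as $\Gamma$, and the same sequence of deletions is legal for it. So $K_\init$ is deleted. By Theorem~\ref{thm:main}, $\Gamma_0$ does not admit APD.
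\end{proof}

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
We use two results on existential sentences over the reals. They are decidable in polynomial space \cite{Canny}. A sentence with $m$ polynomials of degree at most $d\ge2$ in $v$ variables is decidable in time $(md)^{O(v)}$ times a polynomial in its length \cite{Renegar}.

\subsection{Upper bound with hidden states}
Let $n$ be the input size. The set $\Sigma$ is found with exponentially many existential queries, and $\kappa$ is doubly exponential in a polynomial of $n$. Safe actions and recurrent classes are found by graph computations. It remains to implement the test of Lemma~\ref{lem:pair}.

Fix $K$, two supports, and a recurrent class in which $K$ occurs for each of them. The stationary weight of a state in a class $C$ is proportional to the principal minor of $I-P_C$ obtained by deleting that state, where $P_C$ is the transition matrix of $C$. These minors are positive, and they are polynomials in the entries of $\delta$.

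Let $v$ carry these minors on the states $(s,K)\in C$ and be zero elsewhere. Define $v'$ likewise for the second model, and put $w=((v'^\top\one)v,\,-(v^\top\one)v')$. With $\tilde B_c$ as in Lemma~\ref{lem:words}, the two signatures agree exactly when $\sum_{|h|\le\ell}(w^\top\tilde B_h\one)^2=0$. This is the equation
\[
\sum_{j=0}^{\ell}(w\otimes w)^\top\Big(\sum_c\tilde B_c\otimes\tilde B_c\Big)^j\one=0.
\]
Its left side has degree $\kappa^{O(1)}$ and polynomially many variables, and it can be expanded in time $\kappa^{\operatorname{poly}(n)}$. Conjoin it with two copies of the formula for $\Gamma$, the support conditions, and $y\ne y'$. By \cite{Renegar}, the resulting sentence is decided in time $\kappa^{\operatorname{poly}(n)}$. Algorithm~\ref{alg} makes $\kappa^{O(1)}$ such tests, so it runs in doubly exponential time.

\subsection{Upper bound with observed states}
Regard supports as sets of triples $(s,a,s')$. For a set $U$ of triples, put $\Sigma_U=\{\sigma\in\Sigma:U\subset\sigma\}$ and $K(s,U)=\Sigma_U\times\{s\}$. Then $K_\init=K(s_\init,\emptyset)$, and
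\[
K(s,U)\cdot(a,s')=K(s',U\cup\{(s,a,s')\}).
\]
If $\Sigma_U\ne\emptyset$, replacing $U$ by the intersection of the members of $\Sigma_U$ leaves $\Sigma_U$ unchanged. Call such an intersection a \emph{level}. Emptiness of $\Sigma_U$ and its level are computed with existential queries of polynomial size. At level $U$, a triple in $U$ preserves the level. Any other triple leads to the empty set or to a strictly larger level.

We compute the winning states at level $U$ recursively. For each triple $e\notin U$ with $\Sigma_{U\cup\{e\}}\neq\emptyset$, first compute and store the winning states at the level of $U\cup\{e\}$. Let $W$ consist of the winning states at all strictly larger levels, together with the states $K(s,U)$ for $s\in Z$. Initially $Z=\cS$. The stored data determine the $W$-safe actions at level $U$. Apply the two deletion rules at level $U$ until neither applies.

By Lemma~\ref{lem:nec}, no winning state is deleted, and the states of $W$ at larger levels pass both tests. The final $W$ is therefore admissible. By Lemma~\ref{lem:suf}, the final $Z$ describes exactly the winning states at level $U$.

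It remains to implement the second rule. Levels never decrease, so a recurrent class lies within one level. Form the graph on $Z$ whose edges are the triples of $U$ with a safe action. For a model $M$ with $U\subset\sigma(M)$, the recurrent classes at level $U$ are those bottom strongly connected components $C$ of this graph from which $M$ has no safe-action transition outside $U$.

Two such models have the same signature at a state of $C$ exactly when their kernels agree on all safe actions in $C$. Indeed, agreement gives equal word probabilities. Conversely, every state of $C$ is reached by a word of positive probability and length less than $|\cS|$, and ratios of word probabilities then recover the kernel. The test of Lemma~\ref{lem:pair} is thus an existential sentence of polynomial size.

The recursion has depth at most $|\cS|^2|\cA|+1$, and each call uses polynomial space. This proves membership in PSPACE.

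\subsection{Lower bound with observed states}
We adapt the reduction from quantified Boolean formulas in \cite{VJJ} by duplicating each model. Take a formula in prenex conjunctive normal form. For each clause $D$ there are two models $M_{D,0}$ and $M_{D,1}$. All models have distinct labels.

The process visits the variables in order. The action chooses the value of an existential variable, and a fair coin chooses the value of a universal one. The next state records the chosen literal. If this literal belongs to $D$, then $M_{D,i}$ moves to its own absorbing state $z_{D,i}$. Otherwise it proceeds to the next variable. After the last variable it enters a common absorbing state.

If the formula is true, a winning strategy of the existential player reaches $z_{D,i}$ in every $M_{D,i}$, so APD holds. Suppose that it is false, and fix a policy. Follow actions of positive probability, and choose the coins by a winning strategy of the universal player. The resulting assignment falsifies some clause $D$. This history has the same positive probability in $M_{D,0}$ and $M_{D,1}$, and it ends in the common absorbing state. The two risks cannot both vanish.

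\subsection{Lower bound with hidden states}
Alternating exponential space equals 2-EXPTIME \cite{CKS}. Consider an alternating machine that uses cells $0,\dots,2^n-1$, with $n$ in unary. We may assume that its input is stored in the finite control, that it starts on a blank tape at cell $0$, and that all computations halt. Each nonhalting configuration has two transitions, each of which moves the head by one cell.

In each round, the policy enters an $n$-bit head address, the symbol under the head, and one further bit. In an existential state, this bit selects the transition. In a universal state, a fair coin selects it and is observed. All other observations before halting are blank.

As in lower bounds for games with hidden information \cite{Reif}, each model secretly checks one cell. For each address $p$ and label $y\in\{0,1\}$, the hidden state of $M_{p,y}$ stores:
\begin{itemize}
\item the control state, the position within the round, and the symbol entered;
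\item the content of cell $p$, and a flag saying whether the head is at $p$;
\item three bits saying whether the address entered so far matches $p-1$, $p$ and $p+1$, modulo $2^n$.
\end{itemize}
A preliminary step sets the flag if $p=0$. If the flag is set and the entered address or symbol is wrong, the model enters a blank sink before any coin is tossed. Otherwise it performs the transition, and it updates cell $p$ if the flag is set. The new flag is set exactly when the head moves right from $p-1$ or left from $p+1$. Rejection leads to the sink, and acceptance leads to emission of $y$.

There are polynomially many hidden states. The transition probabilities lie in $\{0,1/2,1\}$ and are computed from $(p,y)$ by a Boolean circuit of polynomial size. So the family has an existential description of polynomial size.

If the machine accepts, truthful play of an accepting strategy reveals $y$ in every model. Suppose that it rejects, and fix a policy. Follow actions of positive probability. While the entries are truthful, choose the coins to keep the configuration rejecting. Either the machine halts and rejects, or there is a first false entry. In the second case, the models whose $p$ is the true head position catch that entry.

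In both cases, for some $p$, a history of equal positive probability leads $M_{p,0}$ and $M_{p,1}$ to the sink. Hence APD fails. This completes the proof of Theorem~\ref{thm:complexity}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Let $P^t_{\pi,\theta}$ be the law of $\omega_t$ under policy $\pi$ and model $\theta$. We first put a metric on policies. Choose a dense sequence $(\theta_j,a_j)_{j\ge1}$ in $\Theta\times\cA$, and define
\[
m(\cdot\,|\,s)=\sum_{j\ge1}2^{-j}\delta_{\theta_j}(\cdot\,|\,s,a_j).
\]
Let $m_t$ be the law of $\omega_t$ when the states follow this kernel, independently of $u$. By continuity in total variation, $\delta_\theta(\cdot\,|\,s,a)\ll m(\cdot\,|\,s)$ for all $\theta,s,a$. By induction, $P^t_{\pi,\theta}\ll m_t$.

Let $d\le1$ be a complete metric for $\cA$. Identify policies that agree $m_t$-almost everywhere for all $t$, and put
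\[
D(\pi,\pi')=\sum_{t\ge0}2^{-t}\int d(\pi_t,\pi'_t)\,dm_t.
\]
The resulting space $\Pi$ is a countable product of spaces of measurable maps under convergence in measure. It is complete and separable.

\begin{lema}[Continuity in the policy and the model]\label{lem:polish}
For each $t$, the map $(\pi,\theta)\mapsto P^t_{\pi,\theta}$ is continuous in total variation.
\end{lema}
\begin{proof}
Let $(\pi^j,\theta^j)\to(\pi,\theta)$. It suffices to show that every subsequence has a further subsequence along which the laws converge. We may therefore assume that $\pi^j_t\to\pi_t$ holds $m_t$-almost everywhere for every $t$. The distance between the laws at time $t+1$ is at most their distance at time $t$ plus
\[
\int\TV\big(\delta_{\theta^j}(\cdot\,|\,s_t,\pi^j_t),\,\delta_\theta(\cdot\,|\,s_t,\pi_t)\big)\,dP^t_{\pi,\theta}.
\]
The integrand vanishes almost surely, by Definition~\ref{def:class} and $P^t_{\pi,\theta}\ll m_t$. Dominated convergence and induction finish the proof.
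\end{proof}

Say that $\pi$ \emph{resolves} a prior $\mu$ if some estimates for $\pi$ have $\int R_t\,d\mu\to0$. A policy that resolves a countable mixture of priors resolves each component of positive weight.

\begin{lema}[Localizing the Bayesian condition]\label{lem:core}
Assume Theorem~\ref{thm:general}(ii). There is a nonempty closed set $\Pi^*\subset\Pi$ such that, for every open $V$ meeting $\Pi^*$ and every prior $\mu$, some policy in $V\cap\Pi^*$ resolves $\mu$.
\end{lema}
\begin{proof}
Fix a countable base of $\Pi$. Call a basic open set $V$ bad if some prior $\mu_V$ is resolved by no policy in $V$. Let $\mu^*$ be a mixture of these countably many priors, with positive weights. If no set is bad, let $\mu^*$ be any prior. Let $\Pi^*$ be the complement of the union of the bad sets. Every policy that resolves $\mu^*$ lies in $\Pi^*$, so $\Pi^*$ is nonempty by (ii).

If $V$ meets $\Pi^*$, it contains a basic neighborhood of a point of $\Pi^*$. This neighborhood is not bad, so it contains a policy that resolves $(\mu+\mu^*)/2$. That policy resolves $\mu$ and lies in $\Pi^*$.
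\end{proof}

For a policy $\pi$ and an estimate $\psi$ made at a finite time, write $r_{\pi,\psi}(\theta,y)=\mathbb{E}^\pi_\theta\|\psi-y\|$. This function is continuous in $(\theta,y)$ by Lemma~\ref{lem:polish}.

\begin{lema}[Uniform accuracy in any neighborhood]\label{lem:hb}
Assume Theorem~\ref{thm:general}(ii). Let $V$ be open and meet $\Pi^*$, let $Q\subset\Gamma$ be nonempty and compact, and let $\varepsilon>0$. There are finitely many policies $\pi^i\in V\cap\Pi^*$, finite-time estimates $\psi^i$ and probability weights $p_i$ such that
\[
\max_Q\sum_ip_i\,r_{\pi^i,\psi^i}<\varepsilon.
\]
\end{lema}
\begin{proof}
Otherwise, the convex hull of the functions $r_{\pi,\psi}$ with $\pi\in V\cap\Pi^*$ is disjoint from the open convex set $G=\{f\in C(Q):\max f<\varepsilon\}$. By the Hahn--Banach and Riesz theorems, a nonzero signed measure $\mu$ on $Q$ satisfies $\int f\,d\mu\le\int r_{\pi,\psi}\,d\mu$ for all $f\in G$ and all such $\pi,\psi$.

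The set $G$ is stable under subtracting nonnegative functions, so $\mu$ is positive. Normalize it to a prior. Constant functions $f$ then give $\int r_{\pi,\psi}\,d\mu\ge\varepsilon$ for all such $\pi,\psi$. This contradicts Lemma~\ref{lem:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Clearly (iii) implies (i), and (i) implies (ii) by dominated convergence. Assume (ii). We build a finitely branching tree in which each node carries an open set meeting $\Pi^*$. The root carries $\Pi$.

Consider a node at depth $n-1$ with open set $V$. Apply Lemma~\ref{lem:hb} to $V$, $Q_n$ and $\varepsilon=2^{-n}$. Create one child for each triple $(\pi^i,\psi^i,p_i)$. There are finitely many nodes at depth $n$, so all their estimates are available by a common time $t_n$. Take the times $t_n$ strictly increasing.

Give child $i$ an open ball $V_i$ centered at $\pi^i$, with radius at most $2^{-n}$ and closure inside $V$. By Lemma~\ref{lem:polish} and compactness of $Q_n$, the ball can be chosen so small that
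\begin{equation}\label{eq:close}
\TV\big(P^{t_n}_{\pi,\theta},P^{t_n}_{\pi^i,\theta}\big)\le2^{-n}
\end{equation}
for all $\pi$ in its closure and all $(\theta,y)\in Q_n$. Its center lies in $\Pi^*$, so the construction can continue.

Before the experiment starts, draw an infinite branch $\beta$, independently of $u$, by moving from each node to child $i$ with probability $p_i$. The distances between successive centers on the branch are summable. The centers therefore converge in $\Pi$, and their time-$t$ maps converge $m_t$-almost everywhere. Let $\pi^\beta$ be the pointwise limit, with a fixed action wherever the limit does not exist. It is jointly measurable in $(\beta,\omega_t)$, and it lies in the closure of every ball on the branch.

The detector runs $\pi^\beta$. For $t_n\le t<t_{n+1}$, it reports the estimate $\psi_n$ of the node at depth $n$ on $\beta$. Before $t_1$ it reports any fixed label. The pair $(\beta,u)$ can be generated from a single uniform seed.

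Fix $(\theta,y)\in Q_n$, and condition on the node at depth $n-1$. If the branch passes through child $i$, then by \eqref{eq:close} the risk of $\psi^i$ under $\pi^\beta$ is at most $r_{\pi^i,\psi^i}(\theta,y)+2^{-n}$, however the branch continues. Averaging over $i$, and then over the node, gives
\[
\mathbb{E}_\theta\|\psi_n-y\|\le2^{1-n}\qquad\text{for all }(\theta,y)\in Q_n.
\]
The sets $Q_n$ increase, so the risk vanishes uniformly on each of them. Every member of $\Gamma$ lies in all but finitely many $Q_n$. Hence $\sum_n\|\psi_n-y\|$ has finite expectation, and $\phi_t\to y$ almost surely.
\end{proof}

\end{document}
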